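# Feasibility of the risk-constrained mean-field stochastic LQR problem with two-valued noise is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program decides whether a linear system with multiplicative noise can be given a finite expected quadratic cost. We show that no algorithm decides whether the variance of that cost can also be made finite. Fix an even $p\ge4$ and a scalar i.i.d. noise that takes two rational values with rational probabilities, such as a fair sign. For rational systems of one fixed, large dimension, $p$th-moment stabilizability is equivalent to the halting problem. This holds with full state measurement, unconstrained inputs and a mean-square stable open loop, whether or not mean-field terms are allowed. Hence the existence of a controller with finite risk is undecidable for fourth moments, for the variance of the total cost, and for the predictive variance. The set of stabilizable systems is not semialgebraic, so no finite system of matrix inequalities or Riccati equations describes it. The proof constructs an explicit primal-dual pair that satisfies the optimality conditions exactly when a given Turing machine does not halt. Gaussian noise is not covered.

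**Keywords:** Stochastic linear quadratic problem; mean-field system; risk constraint; moment stabilizability; undecidability.

## 1 Introduction

The linear quadratic regulator (LQR) with multiplicative noise has been studied since the work of Wonham [2]. If the noise is too strong, every controller has infinite expected cost [3]. Whether this happens is decided by a linear matrix inequality (LMI) [4], and when it does not happen, a linear gain is optimal. The theory extends to the mean-field stochastic LQR (MF-SLQR) problem, whose dynamics and cost also contain the means of the state and the input [5].

Primal-dual policy learning relies on this finite-dimensional structure. Following Lee and Hu [6], Jiang, Wang, Zhang, Ho and Wu [1] rewrite the MF-SLQR problem as a static program in second moments and learn the gains from its Karush-Kuhn-Tucker (KKT) conditions. They propose extending the method to the risk-constrained MF-SLQR problem. For additive noise such extensions exist, because the predictive variance of the state cost is then quadratic in the state [7]-[9].

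For multiplicative noise the risk is quartic, and the first question is whether any controller makes it finite. There are good reasons to expect a finite test. Once a linear gain is fixed, fourth-moment stability is an eigenvalue condition on a Kronecker power [10]. The design problem with a fourth-moment constraint is also convex in the control process.

The known undecidability results in this area have other sources. They concern worst-case or almost sure growth of matrix products [11], [12], switching as the control action [13], saturation [14], partial observation [15], or nonconvex input sets [16]. Static output-feedback stabilization was recently shown to be NP-hard [17], [18], but it is decidable. To our knowledge, no undecidability result is known for moment stabilization of a fully observed linear plant with unconstrained inputs.

This paper proves such a result for two-valued noise, in fixed dimensions that we do not try to optimize. Its contributions are the following.

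- For every even $p\ge4$, $p$th-moment stabilizability is equivalent to the halting problem (Theorem 4.1). Thus $p=2$ is the only even moment for which a general test exists.
- Feasibility of the risk-constrained MF-SLQR problem for some finite budget is undecidable for three standard risks (Theorem 4.2). For a weighted fourth-moment risk and a given budget, Slater's condition is undecidable even when the open loop is stable in the fourth moment (Theorem 4.3).
- Linear gains do not suffice, the least risk of a feasible problem has no computable bound (Corollary 4.1), and the set of stabilizable systems is not semialgebraic (Proposition 5.1). The static reformulation of [1] therefore has no exact counterpart for these risk constraints in general.

The proof uses several earlier ideas. Boldrin and Montrucchio [19] showed that any smooth map is the optimal policy of some concave growth model with heavy discounting. We need a homogeneous polynomial version of this, in which the cost is a sum of even powers of linear forms. It rests on Hilbert's identity [20], [21]. Our sign test is a variant of the Koenigs function [22], and the encoding of words by matrices follows Paterson [23].

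Section 2 states the problems. Section 3 constructs the primal-dual pair, and Section 4 gives the main results. Section 5 presents an example, and Section 6 concludes. The proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm of a vector or tensor, $\|M\|$ is the operator norm, and $M'$ is the transpose. The standard basis vectors are $e_i$, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. A *form* is a homogeneous polynomial, and $\|f\|_1$ is the sum of the absolute values of its coefficients. The length of a word $\omega$ is $|\omega|$.

## 2 Problem formulation and preliminaries

### 2.1 Preliminaries

We consider the system of [1],

$$
\begin{aligned}
x_{k+1}={}&A_1x_k+\bar A_1\mathbb Ex_k+B_1u_k+\bar B_1\mathbb Eu_k\\
&+(A_2x_k+\bar A_2\mathbb Ex_k+B_2u_k+\bar B_2\mathbb Eu_k)w_k,\qquad x_0=z,
\end{aligned}\tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $z\in L^2$. The cost is

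$$
J(u)=\sum_{k\ge0}\mathbb E\big[x_k'Qx_k+u_k'Ru_k+(\mathbb Ex_k)'\bar Q\,\mathbb Ex_k+(\mathbb Eu_k)'\bar R\,\mathbb Eu_k\big],
$$

where $Q,\ Q+\bar Q\ge0$ and $R,\ R+\bar R>0$.

The scalars $w_k$ are i.i.d. They are independent of a $\sigma$-algebra $\mathscr F_0$ that carries $z$ and any private randomization, including a fair sign. Put $\mathscr F_k=\mathscr F_0\vee\sigma(w_0,\dots,w_{k-1})$. A *control* is a sequence of square-integrable, $\mathscr F_k$-measurable vectors $u_k$. It is *admissible* if $\sum_k\mathbb E(|x_k|^2+|u_k|^2)<\infty$.

The following assumption holds throughout.

**Assumption 2.1.** The noise takes two distinct rational values $w^+$ and $w^-$, with rational probabilities $\nu\in(0,1)$ and $1-\nu$.

A fair sign satisfies this assumption and has the zero mean and unit variance required in [1]. Bernoulli packet loss is another example.

**Definition 2.1.** Let $p$ be a positive even integer. System (1) is *$p$-stabilizable* if, for every $z\in L^p$, some control gives $\sum_k\mathbb E(|x_k|^p+|u_k|^p)<\infty$.

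**Lemma 2.1.**

1. If (1) is $p$-stabilizable, the control can be chosen so that $\mathbb E(|x_k|^p+|u_k|^p)$ decays exponentially.
2. The set of $p$-stabilizable systems (1) with rational matrices is recursively enumerable.
3. If (1) is $p$-stabilizable and its barred matrices vanish, a continuous static state feedback meets Definition 2.1.

*Proof:* See Appendix A.

### 2.2 Problem formulation

We use three risks: a fourth-moment risk, the variance of the total cost [24], and the predictive variance [7]:

$$
\begin{aligned}
\mathcal R_1(u)&=\sum_{k\ge0}\sum_i\mathbb E\Big(e_i'C\begin{bmatrix}x_k\\u_k\end{bmatrix}\Big)^4,\\
\mathcal R_2(u)&=\operatorname{Var}\Big(\sum_{k\ge0}(x_k'Qx_k+u_k'Ru_k)\Big),\\
\mathcal R_3(u)&=\sum_{k\ge0}\mathbb E\operatorname{Var}(x_{k+1}'Qx_{k+1}\mid\mathscr F_k).
\end{aligned}
$$

The weight matrix is $C=I$ unless stated otherwise.

**Problem 1** (Risk-constrained MF-SLQR). Given $j\in\{1,2,3\}$ and a finite budget $\rho$, minimize $J(u)$ over admissible controls subject to $\mathcal R_j(u)\le\rho$.

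**Remark 2.1.** The state is an affine function of the control process, so $J$ and $\mathcal R_1$ are convex. Suppose that Slater's condition holds, that is, some admissible control has $\mathcal R_1(u)<\rho$. The Lagrange duality theorem [25, §8.6] then shows that the value of Problem 1 with $j=1$ equals $\max_{\lambda\ge0}\inf_u\{J(u)+\lambda(\mathcal R_1(u)-\rho)\}$, the infimum being over admissible controls of finite risk. The obstruction found below is therefore not a duality gap.

We reduce from the following problem.

**Problem 2** (Word problem). The data are rational $4\times4$ matrices $G_1,\dots,G_h$, a rational symmetric matrix $H$ with $\|H\|\le1$, and a unit vector $\xi^0\in\mathbb R^4$. A possibly empty word $\omega=j_1\cdots j_k$ is a *witness* if $\xi=G_{j_k}\cdots G_{j_1}\xi^0$ satisfies $\xi_1\ne0$ and $\xi'H\xi>0$. Decide whether a witness exists.

**Lemma 2.2.** For some fixed $h$, an algorithm turns any Turing machine into an instance of Problem 2, with $\xi^0=e_1$, that has a witness iff the machine halts.

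*Proof:* See Appendix B.

## 3 Reformulation of the word problem from the primal-dual perspective

Fix an even $p\ge4$ and an instance of Problem 2. We build a linear system whose trajectories branch along a tree. It has a nominal nonlinear feedback that preserves the sum of the $p$th powers of the state norms from one level of the tree to the next. This feedback can be improved iff a witness exists.

### 3.1 Primal construction

The state is $s=(y,\zeta)\in\mathbb R^6\times\mathbb R$, where $y=(\xi,\chi)\in\mathbb R^4\times\mathbb R^2$. The input is $(a,\eta)$, where $\eta\in\mathbb R$ and

$$
a=(a_1,\dots,a_r),\qquad a_i\in(\mathbb R^6)^{\otimes(2i+1)},\qquad r=3p/2-1 .
$$

Write $v=(y,\zeta,a,\eta)\in\mathbb R^d$. The dimension $d$ depends only on $p$.

**Lemma 3.1.** There are a rational $\varepsilon_0\in(0,\frac12]$ and an integer $K$, depending only on $p$, with the following property. Every rational form $c$ of degree $p$ on $\mathbb R^d$ with $\|c-|v|^p\|_1\le\varepsilon_0$ equals $\sum_{i=1}^K\ell_i(v)^p$, for rational linear forms $\ell_i$ that can be computed from $c$.

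**Lemma 3.2.** There are a rational $\epsilon\in(0,\frac12]$ and a rational form $f$ of degree $p$, with $\|f-|v|^p\|_1\le\varepsilon_0/3$, such that the following holds. Put

$$
a_i^*(y)=\epsilon^i\,\frac{y^{\otimes(2i+1)}}{|y|^{2i}},\qquad v^*(y)=(y,0,a^*(y),0),\qquad v^*(0)=0 .
$$

Then, for all $y$,

$$
f(v^*(y))=|y|^p,\qquad\nabla f(v^*(y))=(p|y|^{p-2}y,\,0,\,0,\,0).\tag{2}
$$

*Proofs:* See Appendix C.

We call $(a^*(y),0)$ the *nominal input*. Note that $|v^*(y)|\le2|y|$. Moreover, if $P$ is a rational form of degree $2i+1\le2r+1$, then $P(y)/|y|^{2i}$ is a rational linear function of $(y,a^*(y))$. This is how nonlinear maps enter a linear system.

Let $\gamma\in(0,1]$ be rational, and let $N\ge1$ be an integer such that

$$
\beta:=\frac1{\gamma^{p-1}(1+N^2)}\le\frac14 .
$$

For $y=(\xi,\chi)\ne0$, put $t(y)=(1+\xi'H\xi/|y|^2)/N\ge0$ and define

$$
\begin{aligned}
\Phi_j(y)&=\gamma\,(G_j\xi,\ 0,\ 0),\qquad 1\le j\le h,\\
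\Phi_{h+1}(y)&=\gamma\,(0,\ \xi_1,\ \xi_1t(y)),\\
\Phi_{h+2}(y)&=\gamma\,\Big(0,\ \frac{\chi_1}{1+N^2},\ \frac{\chi_2^3}{|y|^2}\Big),\\
g(y)&=(\gamma\xi_1)^{p-1}t(y)^p,\qquad
q(y)=\frac{\chi_1\chi_2^p}{|y|^2}\sum_{i=0}^{p-1}\frac{\chi_2^{2i}}{|y|^{2i}} .
\end{aligned}\tag{3}
$$

All functions in (3) are set to zero at $y=0$. The first $h$ maps generate the words of Problem 2. The map $\Phi_{h+1}$ starts a test of the sign of $\xi'H\xi$, and $\Phi_{h+2}$ performs one step of that test. Put

$$
W(y)=\sum_{k\ge0}\beta^kq\big(\Phi_{h+2}^k(y)\big),\qquad D(y)=g(y)-W(\Phi_{h+1}(y)).\tag{4}
$$

**Lemma 3.3.** We have $|W(y)|\le2p|y|^{p-1}$. Moreover, $D(y)\ne0$ iff $\xi_1\ne0$ and $\xi'H\xi>0$.

*Proof:* See Appendix D.

Thus $D$ vanishes identically on one side of a quadric and not on the other, which no polynomial can do. The following algorithm makes $D$ the residual of one KKT condition.

**Algorithm 1** (Construction of the branching system).

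1. For $j\le h+2$, read off from (3) rational matrices $L_j$, acting only on $(y,a)$, with $L_jv^*(y)=\Phi_j(y)$. The entries of $L_j/\gamma$ are bounded independently of $\gamma$ and $N$. Choose $\gamma$ so small that, for every $N$,
$$\sum_{j\le h+2}\|L_j\|\le\frac14,\qquad\Big\|\sum_{j\le h+2}|L_jv|^p\Big\|_1\le\frac{\varepsilon_0}3 .$$
Then choose $N$ so that $\beta\le\frac14$.

2. Each of $q$ and $g$ equals $|y|^{p-2}P(y)/|y|^{2r}$ for a rational form $P$ of degree $2r+1$. Hence there are rational forms $\hat q,\hat g$ of degree $p-1$ in $(y,a)$ with $\hat q(v^*(y))=q(y)$ and $\hat g(v^*(y))=g(y)$. Choose a rational $\delta\in(0,1]$ with $p\delta\|\zeta\hat q-\eta\hat g\|_1\le\varepsilon_0/3$.

3. Use Lemma 3.1 to write
$$
c(v):=f(v)-\sum_{j\le h+2}|L_jv|^p+p\delta\big(\zeta\hat q(v)-\eta\hat g(v)\big)=\sum_{i=1}^K\ell_i(v)^p .\tag{5}
$$

4. With $y^0=(\xi^0,0)$ and $s^0=(y^0,0)$, output the $\mathcal K=h+2+K$ linear maps
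$$
\begin{aligned}
M_jv&=(L_jv,\ 0)\quad(j\le h),&\qquad M_{h+1}v&=(L_{h+1}v,\ \eta),\\
M_{h+2}v&=(L_{h+2}v,\ \beta\zeta),& M_{h+2+i}v&=\ell_i(v)\,s^0\quad(i\le K).
\end{aligned}
$$

Since $\varepsilon_0\le\frac12$, we have $\frac12|v|^p\le c(v)\le\frac32|v|^p$, and $\|M_j\|\le2$ for all $j$. The forms $\ell_i$ do not depend on $\xi^0$.

The *branching system* has a state $s_\omega$ and an input $(a_\omega,\eta_\omega)$ at each word $\omega$ over $\{1,\dots,\mathcal K\}$. It evolves by

$$
s_{\omega j}=M_jv_\omega,\qquad v_\omega=(s_\omega,a_\omega,\eta_\omega).\tag{6}
$$

The letters $j\le h+2$ are *computing letters*, and a *computing word* contains no others. The remaining letters are *restart letters*. They turn the cost $c(v)$ into new multiples of the initial state $s^0$.

### 3.2 Duality

Put $\Phi_{h+2+i}(y)=\ell_i(v^*(y))\,y^0$, so that $M_jv^*(y)=(\Phi_j(y),0)$ for all $j$. Define the dual variable

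$$
\pi(y)=\big(|y|^{p-2}y,\ \delta W(y)\big)\in\mathbb R^7 .
$$

It is positively homogeneous of degree $p-1$, and $|\pi(y)|\le(1+2p)|y|^{p-1}$.

**Proposition 3.1.** For every $y\in\mathbb R^6$ and every $v=(s,a,\eta)\in\mathbb R^d$, not necessarily related to $y$,

$$
\sum_{j=1}^{\mathcal K}|\Phi_j(y)|^p=|y|^p,\qquad\sum_{j\le h+2}|\Phi_j(y)|^p\le2^{-p}|y|^p,\tag{7}
$$

$$
\sum_{j=1}^{\mathcal K}\pi(\Phi_j(y))'M_jv=\pi(y)'s-\delta D(y)\,\eta .\tag{8}
$$

If no witness exists, $D$ vanishes along the nominal trajectory from $s^0$. Then (8) gives a quantity that no input can change. If a witness exists, the nonzero residual gives a descent direction.

**Proposition 3.2.** Suppose that a witness exists.

1. From $s^0$, there are inputs on the computing words such that $\sum_\omega c(v_\omega)<1$ and $\sum_{|\omega|=k}|v_\omega|^p=O(2^{-k})$, with both sums over computing words.
2. From every $s$, there are inputs on all words, continuous in $s$, such that $\sum_\omega|v_\omega|^p\le C_0|s|^p$. The constant $C_0$ does not depend on $s$.

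*Proofs:* See Appendix E.

## 4 Undecidability of risk-constrained MF-SLQR design

We now realize (6) with one scalar noise. Fix a multiple $b$ of $p$ with $2^b\ge8\mathcal K$. Give the letters $1,\dots,\mathcal K$ distinct *labels*, each a string of $b$ symbols $w^+$ and $b$ symbols $w^-$. This is possible because $\binom{2b}{b}\ge2^b$. Every label has probability $\varpi=(\nu(1-\nu))^b$, and $\mu=\varpi^{-1/p}$ is rational.

The input $u\in\mathbb R^{d-7}$ plays the role of $(a,\eta)$. The state is $x=(X,X^*)$ with $X=(X^0,\dots,X^{2b})$. The register $X^l$ is a list of vectors of $\mathbb R^7$ indexed by the noise strings of length $l$, so $X^0\in\mathbb R^7$. The dynamics are

$$
\begin{aligned}
X^{2b}_{k+1}[\sigma]&=\begin{cases}\mu M_j(X^0_k,u_k)&\text{if }\sigma\text{ is the label of }j,\\0&\text{if }\sigma\text{ is not a label},\end{cases}\\
X^{l-1}_{k+1}[\sigma]&=X^l_k[w_k\sigma],\qquad 1\le l\le2b,\\
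X^*_{k+1}&=2X_k\,\mathbf 1\{w_k=w^+\}.
\end{aligned}\tag{9}
$$

The register $X^*$ feeds nothing and is needed only for $\mathcal R_3$. With $\tau=2b+1$, it follows that

$$
X^0_{k+\tau}=\mu M_j(X^0_k,u_k)\quad\text{if }w_{k+1}\cdots w_{k+2b}\text{ is the label of }j,\tag{10}
$$

and $X^0_{k+\tau}=0$ if this string is not a label.

Any two rational matrices can be written as $A_1+w^\pm A_2$ with $A_1,A_2$ rational. Hence (9) is a special case of (1):

$$
x_{k+1}=A_1x_k+B_1u_k+A_2x_kw_k .\tag{11}
$$

**Theorem 4.1.** Fix an even $p\ge4$ and a noise law satisfying Assumption 2.1. There are integers $n,m$ and an algorithm that turns any Turing machine into a rational system (11) of these dimensions with the following properties.

1. With $u=0$, the system is exponentially mean-square stable.
2. If the machine halts, the system is $p$-stabilizable, even by a continuous static state feedback.
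3. If the machine does not halt and $\mathbb Ez=e_1$, every control gives $\mathbb E|x_k|^p\ge(1+2p)^{-p}$ for all $k$.

Consequently, in these dimensions, $p$-stabilizability is many-one equivalent to the halting problem, both for rational systems (1) and for the subclass (11).

*Proof:* See Appendix F.

**Remark 4.1.** By parts 2 and 3, undecidability holds for every class of policies between continuous static state feedback and arbitrary randomized, history-dependent control. It also holds if Definition 2.1 is weakened to $\mathbb E|x_k|^p\to0$. Mean-field terms are allowed in the upper bound of Lemma 2.1, but they are not needed for hardness.

**Theorem 4.2.** Take the systems of Theorem 4.1 with $p=4$, and let $Q=I$, $R=I$, $\bar Q=0$, $\bar R=0$ and $z=e_1$. For each $j\in\{1,2,3\}$, Problem 1 is feasible for some finite budget iff the machine halts.

In these instances the unconstrained problem is well posed and is solved by a Riccati equation. The next result shows that the difficulty persists when finite risk is guaranteed.

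**Theorem 4.3.** Fix a noise law satisfying Assumption 2.1. An algorithm turns any Turing machine into a rational system (11) and a rational matrix $C$, of fixed dimensions, with the following properties. With $u=0$, the system is exponentially stable in the fourth moment. From $z=e_1$, the infimum of $\mathcal R_1$ over admissible controls is less than $1$ if the machine halts, and equals $1$ otherwise. Hence Slater's condition for the budget $\rho=1$ is undecidable.

**Corollary 4.1.** Consider rational systems (11) in the dimensions of Theorem 4.1, with $p=4$.

1. No computable function of the matrices bounds $\inf_u\mathcal R_1(u)$, from $z=e_1$, on all $4$-stabilizable systems.
2. Some $4$-stabilizable system admits no law $u_k=Fx_k+\bar F\mathbb Ex_k$ that meets Definition 2.1.

*Proofs:* See Appendix G.

## 5 Example

The construction also gives an explicit obstruction that makes no use of computability. In Problem 2, take

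$$
G_j\xi=(\xi_1,\ \xi_2-\xi_1,\ 0,\ 0)\ \text{ for all }j,\qquad H=\operatorname{diag}(\tfrac1{16},-1,0,0),\qquad\xi^0=\frac{(1,\theta,0,0)}{\sqrt{1+\theta^2}},
$$

with a real parameter $\theta\ge0$. A word of length $k$ produces a positive multiple of $(1,\theta-k,0,0)$. It is a witness iff $|\theta-k|<\frac14$.

Appendix F does not require $\xi^0$ to be rational. The resulting system (11) is therefore $p$-stabilizable exactly when

$$
\theta\in[0,\tfrac14)\cup(\tfrac34,\tfrac54)\cup(\tfrac74,\tfrac94)\cup\cdots .
$$

Its matrices are affine in $\xi^0$, hence semialgebraic in $\theta$. A semialgebraic subset of the line has finitely many components. This proves the following.

**Proposition 5.1.** For the exponent, noise law and dimensions of Theorem 4.1, the set of real triples $(A_1,A_2,B_1)$ for which (11) is $p$-stabilizable is not semialgebraic.

By quantifier elimination [27], no finite system of polynomial equations and inequalities in the data and in auxiliary unknowns characterizes this set. This excludes LMIs, Riccati equations and polynomial KKT systems of any fixed size.

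## 6 Conclusion

For two-valued multiplicative noise, passing from the second moment to the fourth turns stabilizability from an LMI into the halting problem. The risk-constrained extension proposed in [1] thus has no exact feasibility test in general, although strong duality holds for the fourth-moment risk under Slater's condition.

The results have three limits. The dimensions are very large. The non-halting instances of Theorem 4.1 are marginal, since the nominal input keeps the $p$th moment bounded from $e_1$, so approximate methods and sufficient conditions are not excluded. Finally, the selection step in (9) needs two-valued noise. We do not know whether fourth-moment stabilizability is decidable for Gaussian noise.

## Appendix A

*Proof of Lemma 2.1.*

A *certificate* consists of a horizon $T$ and controls $u^i,\tilde u^i$ for $1\le i\le n$, depending only on the noise, with two properties. The control $u^i$ steers (1) from $e_i$ to a state with $\|x_T\|_{L^p}<1/(3n)$. The control $\tilde u^i$ does the same for (1) with its barred matrices deleted.

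Suppose that (1) is $p$-stabilizable. Take a stabilizing control from $e_i$ and condition the equation on the noise sequence. This gives $u^i$. Next, let $\varsigma$ be a fair sign in $\mathscr F_0$ and take a stabilizing control from $\varsigma e_i$. Multiply the equation by $\varsigma$ and condition on the noise. The mean-field terms vanish because $\mathbb E\varsigma=0$, and this gives $\tilde u^i$. Conditioning does not increase $L^p$ norms, so every large $T$ yields a certificate.

Conversely, given a certificate and $z\in L^p$, apply

$$
u=\sum_i\big[(\mathbb Ez_i)\,u^i+(z_i-\mathbb Ez_i)\,\tilde u^i\big].
$$

By independence, the second terms and their responses have mean zero. The trajectory is therefore the same combination of the trajectories in the certificate. Since $|\mathbb Ez_i|+\|z_i-\mathbb Ez_i\|_{L^p}\le3\|z\|_{L^p}$, we obtain $\|x_T\|_{L^p}\le\lambda\|z\|_{L^p}$ with a fixed $\lambda<1$. The intermediate states and inputs have $L^p$ norm $O(\|z\|_{L^p})$. The state $x_T$ is independent of the future noise, so the procedure can be repeated. This gives exponential decay and proves part 1.

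A certificate is a finite table of numbers subject to strict polynomial inequalities. If one exists, a rational one exists, and rational tables can be enumerated and checked. This proves part 2.

For part 3, let $V(x)$ be the infimum of $\sum_k\mathbb E(|x_k|^p+|u_k|^p)$ from a deterministic state $x$, over controls depending only on the noise. The function $V$ is convex and $O(|x|^p)$, hence continuous. It satisfies

$$
V(x)=\min_u\big\{|x|^p+|u|^p+\mathbb EV\big(A_1x+B_1u+(A_2x+B_2u)w_0\big)\big\}.
$$

The minimand is strictly convex and coercive in $u$, so the minimizer is unique and continuous in $x$. Under this feedback, summing the equation bounds the total by $\mathbb EV(z)<\infty$. ∎

## Appendix B

*Proof of Lemma 2.2.*

Post's correspondence problem gives pairs of strings $(\mathsf u_j,\mathsf v_j)$, $j\le h$. It asks whether $\mathsf u_{j_1}\cdots\mathsf u_{j_k}=\mathsf v_{j_1}\cdots\mathsf v_{j_k}$ for some nonempty sequence of indices. The halting problem many-one reduces to it [26, §5.2]. When that reduction is applied to a fixed universal machine, only the starting pair depends on the input, so $h$ is fixed. After recoding, the alphabet is $\{1,2\}$.

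Let $[\mathsf u]$ be the integer with base-3 digits $\mathsf u$. This encoding is injective. Put

$$
G_j\xi=\big(\xi_1,\ 3^{|\mathsf u_j|}\xi_2+[\mathsf u_j]\xi_1,\ 3^{|\mathsf v_j|}\xi_3+[\mathsf v_j]\xi_1,\ \xi_1\big),\qquad
\xi'H\xi=\tfrac12\big(\xi_4^2-(\xi_2-\xi_3)^2\big).
$$

Then $\|H\|=1$, and the empty word is not a witness. A nonempty word sends $e_1$ to

$$
\big(1,\ [\mathsf u_{j_1}\cdots\mathsf u_{j_k}],\ [\mathsf v_{j_1}\cdots\mathsf v_{j_k}],\ 1\big).
$$

It is a witness iff the two middle integers agree. ∎

## Appendix C

*Proof of Lemma 3.1.*

The argument is classical [20], [21]. Let $\mathcal C$ be the convex cone generated by the $p$th powers of rational linear forms. Suppose that $|v|^p$ is not interior to $\mathcal C$. Then some nonzero linear functional $\Lambda$ is nonnegative on $\mathcal C$ and satisfies $\Lambda(|v|^p)\le0$.

The polynomial $\theta\mapsto\Lambda((\theta'v)^p)$ on $\mathbb R^d$ is nonnegative by density. It is not zero, because the $p$th powers span all forms of degree $p$. Since $|v|^p$ is a positive multiple of the average of $(\theta'v)^p$ over the unit sphere, $\Lambda(|v|^p)>0$. This is a contradiction.

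Hence $\mathcal C$ contains the polytope $\{c:\|c-|v|^p\|_1\le\varepsilon_0\}$ for some rational $\varepsilon_0\in(0,\frac12]$. By Carathéodory's theorem, each vertex is a nonnegative combination of linearly independent rational powers, and its coefficients are then rational. A rational point of the polytope is a computable rational convex combination of the vertices. So $c$ is a combination of a fixed finite list of rational powers, with computable nonnegative rational coefficients.

By the Hilbert-Waring theorem [20], every nonnegative integer is a sum of a number of integer $p$th powers that depends only on $p$. Writing a coefficient as $i/j=ij^{p-1}/j^p$, we obtain the same statement for rationals, and a representation can be found by search. ∎

*Proof of Lemma 3.2.*

Put $a_0=y$ and $S=\sum_{i=0}^r\epsilon^{2i}$. Define rational numbers by $\alpha_{r+1}=0$ and

$$
\alpha_i=pS^{p/2-1}\epsilon-\epsilon^2\alpha_{i+1},\qquad i=r,\dots,1 .
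$$

Let

$$
f_0(v)=|v|^p-|y|^{p-4}\sum_{i=1}^r\alpha_i\,\langle a_i,\ a_{i-1}\otimes y\otimes y\rangle .
$$

This is a form of degree $p$ because $p$ is even and $p\ge4$.

Let $|y|=1$, so that $|v^*(y)|^2=S$. At $v^*(y)$, for $1\le i\le r$,

$$
\nabla_{a_i}f_0=\big(pS^{p/2-1}\epsilon^i-\alpha_i\epsilon^{i-1}-\alpha_{i+1}\epsilon^{i+1}\big)\,y^{\otimes(2i+1)}=0 .
$$

The derivatives in $\zeta$ and $\eta$ also vanish there, since $f_0$ is even in each. By homogeneity, all these derivatives vanish for every $y$, and

$$
f_0(v^*(y))=\kappa|y|^p,\qquad\kappa=S^{p/2}-\sum_{i=1}^r\alpha_i\epsilon^{2i-1}.
$$

Differentiating this identity for $y\neq0$ gives $\nabla_yf_0(v^*(y))=p\kappa|y|^{p-2}y$. The case $y=0$ is immediate.

As $\epsilon\to0$, we have $\alpha_i\to0$ and $\kappa\to1$. So $f=f_0/\kappa$ has the required properties for small rational $\epsilon$. ∎

## Appendix D

*Proof of Lemma 3.3.*

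We have $|\Phi_{h+2}(y)|\le|y|$, $|q(y)|\le p|y|^{p-1}$ and $\beta\le\frac14$. The bound on $W$ follows.

If $\xi_1=0$, both terms of $D(y)$ vanish. Let $\xi_1\ne0$, and write $\Phi_{h+2}^k(\Phi_{h+1}(y))=(0,\chi_{1,k},\chi_{2,k})$. Then $\chi_{1,k}\ne0$ for all $k$. Put

$$
t_k=\frac{\chi_{2,k}}{\chi_{1,k}},\qquad\vartheta_k=\frac{t_k^2}{1+t_k^2},\qquad g_k=\beta^k\,\frac{\chi_{2,k}^p}{\chi_{1,k}} .
$$

Then $t_0=t(y)$ and $g_0=g(y)$. From (3) and $\beta\gamma^{p-1}(1+N^2)=1$,

$$
t_{k+1}=(1+N^2)\,\vartheta_k\,t_k,\qquad g_{k+1}=\vartheta_k^p\,g_k .
$$

Furthermore,

$$
\beta^kq(0,\chi_{1,k},\chi_{2,k})=g_k(1-\vartheta_k)\sum_{i=0}^{p-1}\vartheta_k^i=g_k-g_{k+1}.
$$

The series in (4) therefore telescopes, and

$$
D(y)=\lim_{k\to\infty}g_k=g(y)\prod_{k\ge0}\vartheta_k^p .
$$

If $\xi'H\xi\le0$, then $0\le t_0\le1/N$. By induction, $0\le t_k\le1/N$ and $\vartheta_k\le1/(1+N^2)$ for all $k$. The product is zero.

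If $\xi'H\xi>0$, then $t_0>1/N$. By induction, $t_{k+1}/t_k\ge(1+N^2)\vartheta_0>1$. So $t_k$ grows geometrically, $\sum_k(1-\vartheta_k)<\infty$, and the product is positive. Also $g(y)\ne0$. ∎

## Appendix E

*Proof of Proposition 3.1.*

Since $|y^0|=1$, the restart letters contribute $c(v^*(y))$ to the first sum in (7). By (5) and (2), the whole sum is $f(v^*(y))=|y|^p$. The second sum is at most $(\sum_j\|L_j\|)^p|v^*(y)|^p\le2^{-p}|y|^p$.

For (8), write $v=(\tilde y,\zeta,a,\eta)$ and $v^*=v^*(y)$. The restart letters contribute

$$
\sum_i\ell_i(v^*)^{p-1}\ell_i(v)=\tfrac1p\nabla c(v^*)'v.\tag{12}
$$

The computing letters contribute

$$
\sum_{j\le h+2}|L_jv^*|^{p-2}(L_jv^*)'L_jv+\delta\eta\,W(\Phi_{h+1}(y))+\delta\beta\zeta\,W(\Phi_{h+2}(y)).
$$

The $\zeta$ and $\eta$ components of $v^*$ are zero. So (5) and (2) give

$$
\tfrac1p\nabla c(v^*)'v=|y|^{p-2}y'\tilde y-\sum_{j\le h+2}|L_jv^*|^{p-2}(L_jv^*)'L_jv+\delta\big(\zeta q(y)-\eta g(y)\big).\tag{13}
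$$

Add the two contributions and use $q+\beta W\circ\Phi_{h+2}=W$. The total is

$$
|y|^{p-2}y'\tilde y+\delta\zeta W(y)-\delta\eta D(y),
$$

which is (8). ∎

*Proof of Proposition 3.2.*

(1) Let $\omega_*$ be a witness. Starting from $s^0$, apply the nominal input at every computing word, except that $\eta$ takes a value $\eta_*$ at $\omega_*$.

The matrices $L_j$ ignore $\zeta$ and $\eta$, so $y_{\omega j}=\Phi_j(y_\omega)$ for every $\eta_*$. The component $\zeta$ equals $\beta^k\eta_*$ at the word formed by $\omega_*$, one letter $h+1$, and $k\ge0$ letters $h+2$. It is zero at all other computing words. Together with (7), this gives $\sum_{|\omega|=k}|v_\omega|^p=O(2^{-k})$.

Let $\Theta(\eta_*)=\sum_\omega c(v_\omega)$, summed over computing words. By (7),

$$
\Theta(0)=\sum_\omega\Big(|y_\omega|^p-\sum_{j\le h+2}|y_{\omega j}|^p\Big)=|y^0|^p=1 .
$$

The function $\Theta$ is a polynomial in $\eta_*$ whose coefficients are absolutely convergent series. By (13), its derivative at zero is

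$$
p\delta\Big(-g(y_{\omega_*})+\sum_{k\ge0}\beta^kq\big(\Phi_{h+2}^k(\Phi_{h+1}(y_{\omega_*}))\big)\Big)=-p\delta D(y_{\omega_*}).
$$

This is nonzero by Lemma 3.3. Fix $\eta_*$ with $\Theta:=\Theta(\eta_*)<1$. Call the resulting inputs the *improved cycle*, and let $E<\infty$ be its sum of $|v_\omega|^p$.

(2) From $s=(y,\zeta)$, apply the nominal input at all computing words. The $y$ components follow the maps $\Phi_j$. The $\zeta$ component equals $\beta^k\zeta$ at the word made of $k$ letters $h+2$, and is zero elsewhere. By (7), the sum of $|v_\omega|^p$ over computing words is at most $C_1|s|^p$ for a constant $C_1$.

After each restart letter the state is $\lambda s^0$ for some real $\lambda$. From there until the next restart, apply $\lambda$ times the improved cycle. The sum of $|\lambda|^p$ over all first restarts is $\sum_\omega c(v_\omega)\le\frac32C_1|s|^p$. Each further generation of restarts multiplies this sum by $\Theta$. Summing over all words,

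$$
\sum_\omega|v_\omega|^p\le C_1|s|^p\Big(1+\frac{3E}{2(1-\Theta)}\Big).
$$

Every input is continuous in $s$. ∎

## Appendix F

*Proof of Theorem 4.1.*

Apply Lemma 2.2, Algorithm 1 and (9). Every step is effective, and the dimensions depend only on $p$ and $h$. We argue for an arbitrary real unit vector $\xi^0$. For $\xi^0=e_1$, the state with $X^0=s^0$ and all other registers zero is $e_1$.

Write $V_k=(X^0_k,u_k)$. By (9), for $k>\tau$ every register other than $X^0$ is bounded by a constant times $\sum_{l=1}^\tau|V_{k-l}|$. For $k\le\tau$ the same holds with $|z|$ added and negative indices omitted. For upper bounds it therefore suffices to estimate $V_k$.

(1) Let $u=0$. By (10), $\|M_j\|\le2$ and $\varpi\le4^{-b}$,

$$
\mathbb E|X^0_{k+\tau}|^2\le4\mathcal K\,\varpi^{1-2/p}\,\mathbb E|X^0_k|^2\le4\mathcal K\,2^{-b}\,\mathbb E|X^0_k|^2\le\tfrac12\mathbb E|X^0_k|^2 .
$$

(2) Suppose that a witness exists. Treat each residue $k_0\in\{0,\dots,\tau-1\}$ separately, and note that $|X^0_{k_0}|\le|z|$. Take the inputs of Proposition 3.2(2) for $s=X^0_{k_0}$.

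At time $k_0+i\tau$, look at the $i$ preceding noise strings in (10) for this residue. If they are the labels of a word $\omega$, apply $\mu^i$ times the input at $\omega$. Otherwise apply zero. Then $V_{k_0+i\tau}=\mu^iv_\omega$ on an event of conditional probability $\varpi^i$ for each word $\omega$ of length $i$, and it is zero off these events. Since $\mu^p\varpi=1$,

$$
\sum_{i\ge0}\mathbb E|V_{k_0+i\tau}|^p=\mathbb E\sum_\omega|v_\omega|^p\le C_0\,\mathbb E|z|^p .
$$

So the system is $p$-stabilizable, and Lemma 2.1(3) provides the feedback.

(3) Suppose that no witness exists and that $\mathbb EX^0_0=s^0$. Take any control and put $S_i=X^0_{i\tau}$. Define $Y_0=y^0$ and

$$
Y_{i+1}=\mu\,\Phi_j(Y_i)\quad\text{if }w_{i\tau+1}\cdots w_{i\tau+2b}\text{ is the label of }j,
$$

with $Y_{i+1}=0$ if the string is not a label. Each $Y_i$ takes finitely many values, and (7) gives $\mathbb E|Y_i|^p=1$.

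Each map $\Phi_j$ replaces $\xi$ by $\gamma G_j\xi$, by zero, or by a multiple of $\xi^0$. So the $\xi$ component of $Y_i$ is always a real multiple of some $G_{j_k}\cdots G_{j_1}\xi^0$. Lemma 3.3 gives $D(Y_i)=0$.

The string $w_{i\tau+1}\cdots w_{i\tau+2b}$ is independent of $\mathscr F_{i\tau}$. By (10), the homogeneity of $\pi$, and (8),

$$
\mathbb E[\pi(Y_{i+1})'S_{i+1}\mid\mathscr F_{i\tau}]=\varpi\mu^p\sum_j\pi(\Phi_j(Y_i))'M_jV_{i\tau}=\pi(Y_i)'S_i .
$$

Hölder's inequality now yields

$$
1=\pi(y^0)'s^0=\mathbb E[\pi(Y_i)'S_i]\le(1+2p)\,\|Y_i\|_{L^p}^{p-1}\|S_i\|_{L^p}=(1+2p)\|S_i\|_{L^p}.\tag{14}
$$

For $i\tau<k\le(i+1)\tau$, the vector $S_{i+1}$ is one of the entries stored in $x_k$, so $|x_k|\ge|S_{i+1}|$. Also $|x_0|\ge|S_0|$. This proves part 3.

Parts 2 and 3 reduce the halting problem to $p$-stabilizability. Every recursively enumerable set many-one reduces to the halting problem, so Lemma 2.1(2) gives the converse. ∎

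## Appendix G

*Proof of Theorem 4.2.*

If the machine halts, Lemma 2.1(1) gives a control under which $\mathbb E(|x_k|^4+|u_k|^4)$ decays exponentially. This control is admissible, and $\mathcal R_1$ and $\mathcal R_3$ are finite. Minkowski's inequality in $L^2$ shows that $\mathcal R_2$ is finite.

Suppose that the machine does not halt, and take any admissible control. Then $\sum_k\mathbb E|x_k|^4=\infty$, so $\mathcal R_1=\infty$. The total cost has a finite mean, and its second moment is at least $\sum_k\mathbb E|x_k|^4$. So $\mathcal R_2=\infty$.

For $\mathcal R_3$, compare the two possible values of $|x_{k+1}|^2$ given $\mathscr F_k$. The register $X^{2b}_{k+1}$ is the same in both. The registers $X^0_{k+1},\dots,X^{2b-1}_{k+1}$ together contribute between $0$ and $|X_k|^2$. The register $X^*_{k+1}$ contributes $4|X_k|^2$ in one case and zero in the other. The two values thus differ by at least $3|X_k|^2$, and

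$$
\operatorname{Var}(|x_{k+1}|^2\mid\mathscr F_k)\ge9\nu(1-\nu)|X_k|^4 .
$$

By (14), $\mathcal R_3=\infty$. ∎

*Proof of Theorem 4.3.*

Let $p=4$. Use (9) with the restart matrices replaced by zero, and let the rows of $C$ be the forms $\ell_i(X^0,u)$. Then $\mathcal R_1(u)=\sum_k\mathbb E\,c(V_k)$.

For zero input, $\sum_{j\le h+2}|M_j(s,0)|\le(\frac14+\beta)|s|\le\frac12|s|$. Hence $\mathbb E|X^0_{k+\tau}|^4\le2^{-4}\mathbb E|X^0_k|^4$, which proves stability.

Apply inputs on computing words as in Appendix F(2) for the residue $0$, and apply zero at all other times. The nominal inputs give an admissible control with risk $\Theta(0)=1$. If the machine halts, the improved cycle gives an admissible control with risk less than $1$.

Now suppose that the machine does not halt, and take a control of finite risk. Define $S_i$ and $Y_i$ as in Appendix F(3), except that restart labels now give $Y_{i+1}=0$. Put $m_i=\mathbb E[\pi(Y_i)'S_i]$, so that $m_0=1$. Since $c(v)\ge\frac12|v|^4$, we have $\mathbb E|S_i|^4\to0$, and hence $m_i\to0$. By (8), (12) and $D(Y_i)=0$,

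$$
\mathbb E\big[\nabla c(v^*(Y_i))'V_{i\tau}\big]=4(m_i-m_{i+1}).
$$

Convexity of $c$ and Euler's identity give $c(v)\ge\nabla c(v^*)'v-3c(v^*)$. Therefore

$$
\mathcal R_1(u)\ge\sum_i\mathbb E\,c(V_{i\tau})\ge4m_0-3\,\Theta(0)=1 .\qquad∎
$$

*Proof of Corollary 4.1.*

Both parts use the decidability of the first-order theory of the real numbers [27].

(1) Suppose that such a bound exists, and let $B$ be its value on a system from Theorem 4.1. Choose an integer $T>9^4n(B+1)$. Decide whether some control has risk less than $B+1$ over the first $T$ steps. By convexity it suffices to consider controls that depend only on the noise, so this is a first-order sentence.

If the machine halts, the answer is yes. Otherwise, by Theorem 4.1(3), each step contributes at least $\mathbb E|x_k|^4/n\ge9^{-4}/n$, and the answer is no. This would decide the halting problem.

(2) For centered $z$, the law $u_k=Fx_k+\bar F\mathbb Ex_k$ acts on (11) as $u_k=Fx_k$. Hence some pair $(F,\bar F)$ meets Definition 2.1 iff some $F$ makes the fourth moments of the closed-loop matrix products summable. This holds iff

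$$
\mathbb E\big[(A_1+B_1F+w_0A_2)^{\otimes4}\big]
$$

has spectral radius less than one for some $F$, which is a first-order sentence. If every $4$-stabilizable system had such a gain, $4$-stabilizability would be decidable, contrary to Theorem 4.1. ∎
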